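# The statistical price of smoothing in the zero-norm regularized DC loss model for one-bit compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-norm regularized DC loss model of Chen, Liang and Pan recovers a sparse signal from one-bit measurements with sign flips. Its loss is a ramp whose corners are rounded at a scale $\gamma$ to ease computation. We ask what this rounding costs statistically. For $s$-sparse signals in $\mathbb R^n$ and $m$ Gaussian measurements, we determine the order of the optimally tuned worst-case error, uniformly in $\gamma$ and in the noise level before quantization. Without such noise, smoothing slows the rate from $(s\log(n/s)/m)^{1/2}$ to $(\gamma^2s\log(n/s)/m)^{1/4}$, and we find the exact leading constant. The regularization parameter then becomes a hidden sparsity level. It prescribes the number of false positives, and any single value loses a factor $S^{1/16}$ at some sparsity $s\le S$, where the exponent is sharp. The exact surrogates of the model share this defect, while surrogates with a moderate penalty parameter adapt to the sparsity. Translating the loss by $\gamma/2$ restores the square-root rate.

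## 1 Introduction

One-bit compressive sensing [3] seeks a sparse vector $x^*$ on the unit sphere $\mathcal S\subset\mathbb R^n$ from the signs of linear measurements. We consider the observation
$$
b=\zeta\circ{\rm sgn}(\Phi x^*+\varepsilon).\tag{1}
$$
Here $\Phi\in\mathbb R^{m\times n}$ has standard normal entries, $\varepsilon\sim N(0,\varpi^2I)$ with $\varpi\in[0,1]$, and each sign $\zeta_i$ equals $-1$ with probability $r\in(0,1/2)$. All these variables are independent. We write $a_1,\dots,a_m$ for the rows of $A={\rm Diag}(b)\Phi$.

### 1.1 Review on the related works

Many decoders minimize a one-sided loss, which charges only the negative entries of $Ax$. The one-sided $\ell_1$ and $\ell_2$ losses are compared in [12]. To limit the influence of flipped signs, Chen, Liang and Pan [4] started from the ramp $\vartheta_{\sigma,0}(u)=\min\{\sigma,(-u)_+\}$, $\sigma\in(0,1]$, which is a difference of convex (DC) functions. For $0<\gamma<\sigma/2$ they replaced it by
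$$
\vartheta_{\sigma,\gamma}(u)=\int_0^{-u}\Psi(z)\,dz,\qquad \Psi(z)=\min\Big\{\frac{z_+}{\gamma},\,1,\,\frac{(\sigma+\gamma-z)_+}{2\gamma}\Big\}.
$$
We also allow $\gamma=0$, with $\Psi=\mathbf 1_{(0,\sigma]}$, and a translation $\eta\in[0,\gamma/2]$. With $\ell(u)=\vartheta_{\sigma,\gamma}(u-\eta)$ and $f(x)=\sum_i\ell(\langle a_i,x\rangle)$, the model is
$$
\min_{x\in\mathcal S}\ F(x):=f(x)+\lambda\|x\|_0.\tag{2}
$$
The model of [4] is the case $\eta=0<\gamma$.

Let $\phi$ be convex and finite near $[0,1]$, with $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. Building on [14], the paper [4] associates with $\phi$ the surrogate
$$
\min_{x\in\mathcal S}\ f(x)+\lambda\sum_{j=1}^np_\phi(\rho|x_j|),\qquad p_\phi(z):=\min_{0\le w\le1}\{\phi(w)+z(1-w)\}.\tag{3}
$$
This family contains SCAD and MCP. By [4, Proposition 3.1], it is *exact* for large $\rho$, meaning that (2) and (3) have the same global minimizers. A main reason given in [4] for preferring these models to sparsity-constrained ones is that they do not take the sparsity as an input. The theory in [4], like the later work [5] on KL exponents over the sphere, concerns optimization. A statistical error bound is left open in [4].

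Square-root rates are known for least squares decoders [11, 16] and for the hinge loss with a margin [10]. The latter work improved an earlier upper bound of order $m^{-1/4}$. For $\varpi=0$, localization methods are faster still [19]. These results do not cover (2), and the fourth root found below is a lower bound as well as an upper bound.

In fixed dimension, it is classical that a vanishing Hessian of the expected loss slows an M-estimator; see [17, Theorem 5.52] and [8]. Slow learning curves for dense noisy perceptrons also appear in replica calculations [9]. For quadratic losses, a zero-norm penalty of order $\log n$ adapts to the sparsity; see [1] for the calibration of such penalties. We know of no earlier analysis of zero-norm penalization when the Hessian vanishes.

### 1.2 Main contributions

The losses $\vartheta_{\sigma,\gamma}$ and $\vartheta_{\sigma,0}$ differ by at most $\gamma$. *Does the smoothed model keep the accuracy of the unsmoothed one, and can it still be tuned without knowing the sparsity?* Both answers are negative in general. To state them, put
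$$
d_k=k\log(e+n/k),\qquad \delta_k=\sqrt{d_k/m},\qquad K(t)=\min\{1,(t+\varpi+\eta)/\gamma\},
$$
with $K\equiv1$ if $\gamma=0$. Define $\mathcal E_k>0$ by $\mathcal E_kK(\mathcal E_k)=\delta_k$. For $\gamma>0$,
$$
\mathcal E_k\asymp\delta_k+\min\Big\{\sqrt{\gamma\delta_k},\ \frac{\gamma\delta_k}{\varpi+\eta}\Big\}.\tag{4}
$$

**(i)** The optimally tuned worst-case error of (2) over $s$-sparse signals has order $\mathcal E_s$ (Theorem 3.1). The lower bound holds even if $\lambda$ is chosen with knowledge of the data and of $x^*$. It needs only the mild extra condition $\mathcal E_s^2\log(e+n/m)\le1$. Thus the ramp attains $\delta_s$, whereas its smoothing attains only $\sqrt{\gamma\delta_s}$ when $\varpi=\eta=0$ and $\delta_s\le\gamma$.

**(ii)** In this slow regime we compute the worst-case error and the number of false positives to leading order (Theorem 4.1). The optimally tuned worst-case error is asymptotic to
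$$
\Big(\frac{\pi\gamma v}{1-2r}\Big)^{1/2}\Big(\frac{2s\log(n/s)}m\Big)^{1/4},\qquad v^2:=\mathbb E\,\ell'(\langle a_1,x^*\rangle)^2 .
$$
The fourth root also governs sparse stationary points (Theorem 4.2).

**(iii)** The price of using one $\lambda$ for all sparsities $s\le S$ has order exactly $S^{1/16}$, and the usual choice $\lambda\asymp\log n$ can be inconsistent (Corollaries 3.1 and 3.2). In contrast, every surrogate (3) with moderate $\rho$ attains $\mathcal E_s$ for all $s\le\sqrt n$ with one choice of parameters (Theorem 5.1).

## 2 Notation and preliminaries

The symbols $c,C,c_i,C_i$ denote positive constants that depend only on $(r,\sigma)$, as do the constants hidden in $\asymp$. Unnumbered constants may change from line to line. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $e^1$ is the first coordinate vector. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. We put $T={\rm supp}(x^*)$, $\bar t=\max\{t,1/m\}$, and
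$$
\Delta(x)=\frac{f(x)-f(x^*)}m,\qquad \Lambda_k=\frac{m\delta_k\mathcal E_k}{k}=\frac{\log(e+n/k)}{K(\mathcal E_k)} .
$$
The sequences $\delta_k$ and $\mathcal E_k$ increase, while $\Lambda_k$ and $\delta_k/\sqrt k$ decrease. Also $\binom nk\le e^{2d_k}$, and $m^{-1/2}\le\delta_k\le\mathcal E_k\le\sqrt{\delta_k}$ whenever $\delta_k\le1$.

The loss takes values in $[0,1]$. Its derivative $\ell'(u):=-\Psi(\eta-u)$ takes values in $[-1,0]$ and has total variation $2$.

Let $y_i=\langle a_i,x^*\rangle$. The density of $y_i$ lies between $2r$ and $2$ times the standard normal density. Since $\Psi\ge1/2$ on $[\sigma/4,\sigma]$, we have $c\le v\le1$. By symmetry, $a_i-y_ix^*$ is standard normal in $(x^*)^\perp$ and independent of $y_i$. Hence
$$
\frac1m\sum_{i=1}^m\big(\ell'(y_i)a_i-\mathbb E\,\ell'(y_i)a_i\big)=\xi+\beta x^*,\qquad \xi=\frac{\widehat v}{\sqrt m}\big(g-\langle g,x^*\rangle x^*\big).\tag{5}
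$$
Here $\widehat v^2=m^{-1}\sum_i\ell'(y_i)^2$, the scalar $\beta$ is the centered average of the $\ell'(y_i)y_i$, and $g\sim N(0,I)$ is independent of $(y_i)$, on an enlarged probability space if needed. Let $N_j$ be the maximum of $\|\xi_J\|$ over $J\subseteq T^c$ with $|J|\le j$, and let $J_j$ attain it.

### 2.1 The expected loss

The next lemma identifies the source of the slow rate. Its reduction to a planar integral is customary in halfspace learning; see, e.g., [6].

**Lemma 2.1.** *There is a nondecreasing function $R$ on $[0,2]$ such that $\mathbb E\Delta(x)=R(\|x-x^*\|)$ on $\mathcal S$ and $R(t)\asymp t^2K(t)$. If $\varpi=\eta=0<\gamma$, then as $t/\gamma\to0$,*
$$
R'(t)=(1+o(1))\kappa t^2,\qquad \kappa:=\frac{1-2r}{\pi\gamma}.
$$

**Proof:** Let $t=\|x-x^*\|$. The correlation of $(\Phi x)_1$ and $(\Phi x^*+\varepsilon)_1$ is $\cos\alpha=(1-t^2/2)/\sqrt{1+\varpi^2}$, with $\alpha\in[0,\pi]$. Let $Z$ be the length of a standard normal vector in the plane. In polar coordinates,
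$$
\mathbb E\,\ell(\langle a_1,x\rangle)=(1-r)Q(\alpha)+rQ(\alpha+\pi),\qquad Q(\alpha)=\frac1\pi\int_{-\pi/2-\alpha}^{\pi/2-\alpha}\mathbb E\,\ell(Z\cos z)\,dz .
$$
Put $D(u)=\ell(-u)-\ell(u)=\int_{\eta-u}^{\eta+u}\Psi$, an odd nondecreasing function. Then $Q'(\alpha)=\pi^{-1}\mathbb ED(Z\sin\alpha)$, and so
$$
R'(t)=\frac{(1-2r)\,t}{\pi\sqrt{1+\varpi^2}}\cdot\frac{\mathbb ED(Zu_t)}{u_t}\ge0,\qquad u_t=\Big(\frac{\varpi^2+t^2-t^4/4}{1+\varpi^2}\Big)^{1/2}.\tag{6}
$$
Write $K_0(u)=\min\{1,(u+\eta)/\gamma\}$, with $K_0\equiv1$ if $\gamma=0$. We have $D(u)\le2uK_0(u)$ for all $u>0$. Integrating over $[\eta+u/2,\eta+u]$ gives $D(u)\ge uK_0(u)/4$ for $u\le\sigma/4$. Since $\mathbb ED(Zu)\ge\mathbb P(Z\ge1)D(\sigma u/4)$, it follows that $\mathbb ED(Zu)\asymp uK_0(u)$ on $(0,1]$.

For $t\le1$ we have $u_t\asymp t+\varpi$. Thus $R'(t)\asymp tK(t)$ and $R(t)\asymp t^2K(t)$ there. On $[1,2]$, use $K=1$ and $R(1)\le R(t)\le1$.

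Finally, let $\varpi=\eta=0<\gamma$. Then $0\le D(u)\le u^2/(2\gamma)$ for $u\geq0$, with equality on the right for $u\le\gamma$. The last claim follows from (6), dominated convergence and $\mathbb EZ^2=2$. $\Box$

### 2.2 A uniform expansion of the loss

We use a standard chaining estimate.

**Lemma 2.2.** *Let $B$ be the centered ball of radius $t$ in a $k$-dimensional subspace. Let $\psi_1,\dots,\psi_m$ be i.i.d. continuous random functions on $B$ with $\psi_i(0)=0$. Suppose that $\mathbb E|\psi_i(h)-\psi_i(h')|^p\le p!\,\alpha^2\|h-h'\|^p$ for all integers $p\ge2$. Then for $u\ge1$, with probability at least $1-e^{-u}$,*
$$
\sup_{h\in B}\Big|\frac1m\sum_i\big(\psi_i(h)-\mathbb E\psi_i(h)\big)\Big|\le Ct\Big(\alpha\sqrt{\frac{k+u}m}+\frac{k+u}m\Big).
$$

**Proof:** By Bernstein's inequality [2, Theorem 2.10], an increment of the process exceeds $C\|h-h'\|(\alpha\sqrt{u/m}+u/m)$ in modulus with probability at most $2e^{-u}$. Apply the mixed-tail chaining bound [7, Theorem 3.5], noting that Talagrand's functionals satisfy $\gamma_2(B)\le Ct\sqrt k$ and $\gamma_1(B)\le Ctk$. $\Box$

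**Proposition 2.1.** *Let $\|x^*\|_0\le s\le n/2$ and $\delta_s\le1$. There is an event $\Omega_s$ of probability at least $1-Ce^{-cd_s}$ on which the following hold for all integers $k\ge s$ and all $x\in\mathcal S$ with $\|x-x^*\|_0\le k$, where $t=\|x-x^*\|$.*

*(i) $\|\xi_J\|\le C\delta_k$ if $|J|\le k$, and $N_k\ge c\delta_k$ if $k\le n$.*

*(ii) If $\delta_k\le1$, then $|\Delta(x)-R(t)-\langle\xi,x\rangle|\le C\delta_k\bar t\,(\bar t+\delta_k)^{1/9}$.*

*(iii) $|\Delta(x)-R(t)|\le C\delta_k\bar t$.*

*(iv) For every $\lambda>0$, every global minimizer of (2) is $9m$-sparse.*

**Proof:** It suffices to treat $k\le n$. Union bounds over $k$ are harmless because $\sum_{k\ge s}e^{-cd_k}\le Ce^{-cd_s/2}$.

**(i)** Gaussian concentration gives $\|g_J\|\le\sqrt k+\sqrt{8d_k}$ for all $|J|=k$, outside probability $e^{-2d_k}$. As $|\langle g,x^*\rangle|\le\|g_T\|$, the upper bound follows from (5).

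The norm of the $k$ largest entries of $|g_{T^c}|$ is a $1$-Lipschitz function of $g$. Its mean is at least $c\sqrt{d_k}$, as one sees by splitting $T^c$ into $\min\{k,|T^c|\}$ nearly equal blocks and taking the maximum in each. Moreover, $\widehat v\ge v/2$ outside probability $e^{-cm}$, by Hoeffding's inequality. Gaussian concentration now gives the lower bound.

**(ii)** Put $\psi_i(h)=\ell(y_i+\langle a_i,h\rangle)-\ell(y_i)-\ell'(y_i)\langle a_i,h\rangle$, and let $W(h)$ be the centered average of these functions. Since $\langle x^*,x-x^*\rangle=-t^2/2$,
$$
\Delta(x)-R(t)-\langle\xi,x\rangle=W(x-x^*)-\beta t^2/2 .
$$
The summands of $\beta$ are sub-Gaussian, so $|\beta|\le C\delta_s$ outside probability $2e^{-d_s}$. It remains to bound $W$.

Let $\|h\|,\|h'\|\le\varrho\le2$. Then $|\psi_i(h)-\psi_i(h')|\le|\langle a_i,h-h'\rangle|\,O$, where $O\le1$ is the oscillation of $\ell'$ on $[y_i-M,y_i+M]$ and $M=\max\{|\langle a_i,h\rangle|,|\langle a_i,h'\rangle|\}$. Chebyshev's inequality gives $\mathbb P(M>\sqrt\varrho)\le2\varrho$. Therefore
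$$
\mathbb EO\le2\varrho+\int\mathbb P(|y_i-z|\le\sqrt\varrho)\,|d\ell'|(z)\le C\sqrt\varrho .
$$
The variable $|\langle a_i,h-h'\rangle|$ is the modulus of a normal variable with variance $\|h-h'\|^2$. By the Cauchy–Schwarz inequality, Lemma 2.2 applies with $\alpha=C\varrho^{1/8}$.

Use it for every support of size $k$ and every radius $\varrho=2^{1-j}$, $0\le j\le\log_2(2m)$, with $u=4d_k+j$. The failure probabilities sum to at most $Ce^{-d_s}$. For the radius with $\bar t\le\varrho<2\bar t$, we obtain
$$
|W(x-x^*)|\le C\varrho\big(\varrho^{1/8}\sqrt{1+j}\;\delta_k+\delta_k^2+j/m\big).
$$
Now use $\varrho^{1/8}\sqrt{1+j}\le C\varrho^{1/9}$ and $j/m\le Cm^{-3/4}\le C\delta_k^{3/2}$.

**(iii)** For $\delta_k\le1$, combine (i) and (ii). For $\delta_k>1$, recall that the singular values of a $p\times q$ standard normal matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$, outside probability $2e^{-u^2/2}$ [18, Corollary 5.35]. A union bound over supports gives $|\Delta(x)|\le m^{-1/2}\|\Phi(x-x^*)\|\le C\delta_kt$. Also $0\le R(t)\le t$, since $\ell$ is $1$-Lipschitz.

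**(iv)** We may assume $n>9m$. By the same singular value bound, the first $9m$ columns of $\Phi$, and hence of $A$, have least singular value at least $\sqrt m$, outside probability $2e^{-m/2}$. So some $9m$-sparse $z$ with $\|z\|\le1$ solves $Az=(1,\dots,1)^{\mathbb T}$. Then $f(z/\|z\|)=0$, and $\min F\le9m\lambda$. $\Box$

## 3 Error bounds for the model (2)

In this section and the next, $\widehat x$ is an arbitrary global minimizer of (2), $t=\|\widehat x-x^*\|$ and $\widehat k=\|\widehat x\|_0$. We first measure how far the loss can be lowered by fitting noise.

**Lemma 3.1.** *There are $c_0,c_1>0$ with the following property on $\Omega_s$. If $s\le j\le n$ and $\delta_j\le c_0$, then some $(s+j)$-sparse $z\in\mathcal S$ satisfies $\Delta(z)\le-4c_1\delta_j\mathcal E_j$.*

**Proof:** Let $c_0\le\theta\le1/2$ and $u=\theta\mathcal E_j$. Then $u\ge1/m$, because $m^{-1/2}\le\delta_j\le\theta$. The vector
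$$
z=(1-u^2/2)x^*-\sqrt{u^2-u^4/4}\;\xi_{J_j}/N_j
$$
lies on $\mathcal S$ at distance $u$ from $x^*$. Lemma 2.1 and Proposition 2.1(i)–(ii) give
$$
\Delta(z)\le\theta\,\delta_j\mathcal E_j\big(C\theta-c+Cc_0^{1/18}\big).
$$
Choose first $\theta$ and then $c_0$ small. $\Box$

For $s\ge2$ and $0<M\le1/2$, let $x^{s,M}\in\mathcal S$ have first entry $\sqrt{1-M^2}$, followed by $s-1$ entries equal to $M/\sqrt{s-1}$, and then zeros.

**Theorem 3.1.** *Let $\|x^*\|_0\le s\le n/2$ and $\delta_s\le c$ for a sufficiently small $c$. On $\Omega_s$, the following hold simultaneously for all $\lambda>0$.*

*(i) If $\lambda\ge C_1\Lambda_s$, then $t\le\mathcal E_s$ or $R(t)\le4\lambda s/m$. In either case, $t\le C\sqrt{\lambda/\Lambda_s}\,\mathcal E_s$.*

*(ii) If $\lambda\le c_1\Lambda_s$, then $t\ge c\min\{\mathcal E_s,1/\delta_m\}$. If also $\lambda\ge\log(e+n/s)$, then $t\ge c\,\mathcal E_s$.*

*(iii) If $x^*=x^{s,M}$ with $M\ge1/m$, and $\lambda s/m\ge C_2(M^2K(M)+\delta_sM)$, then $t\ge M/2$.*

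*(iv) If $x^*=x^{s,M}$ with $M=c_2\mathcal E_s$, then $t\ge c\min\{\mathcal E_s,1/\delta_m\}$, whatever the value of $\lambda$.*

**Proof:** **(i)** From $F(\widehat x)\le F(x^*)$ and Proposition 2.1(iii),
$$
R(t)+\frac{\lambda(\widehat k+s)}m\le\frac{2\lambda s}m+C\delta_s\sqrt{\frac{\widehat k+s}{s}}\;\bar t.\tag{7}
$$
Suppose that $t>\mathcal E_s$, so that $\bar t=t$. The arithmetic–geometric mean inequality and the identity $m\delta_s^2/s=\Lambda_sK(\mathcal E_s)$ give
$$
R(t)\le\frac{2\lambda s}m+C\frac{\Lambda_s}\lambda K(t)t^2 .
$$
For large $C_1\ge1$, the last term is at most $R(t)/2$. Thus
$$
cK(\mathcal E_s)t^2\le R(t)\le4\lambda s/m=4(\lambda/\Lambda_s)K(\mathcal E_s)\mathcal E_s^2 .
$$

**(ii)** Let $j^*\ge s$ be the largest integer in $[1,n]$ with $\delta_{j^*}\le c_0$, and put $j=\min\{j^*,\max\{\widehat k-s,s\}\}$. The vector $z$ of Lemma 3.1 is $(\widehat k+2s)$-sparse. Hence $F(\widehat x)\le F(z)$ implies
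$$
-C\delta_{\widehat k+s}\,\bar t\le\Delta(\widehat x)\le-4c_1\delta_j\mathcal E_j+2\lambda s/m\le-2c_1\delta_j\mathcal E_j .
$$
If $j=\max\{\widehat k-s,s\}$, then $\widehat k+s\le3j$, and so $\bar t\ge c\mathcal E_j\ge c\mathcal E_s$.

Otherwise $j=j^*<n$. Then $\mathcal E_j\ge\delta_j\ge c_0/\sqrt2$, and so $\bar t\ge c/\delta_{\widehat k+s}$. Proposition 2.1(iv) gives $\widehat k+s\le10m$, whence $\bar t\ge c/\delta_m$. If $\lambda\ge\log(e+n/s)$, then $\lambda\widehat k\le F(x^*)\le m+\lambda s$ gives $d_{\widehat k+s}\le m+2d_s\le3m$, whence $\bar t\ge c$.

All these lower bounds are at least $cm^{-1/2}$, since $\delta_m^2\le d_s\le m$. They exceed $1/m$ because $m\ge\delta_s^{-2}$ is large. Therefore $\bar t=t$.

**(iii)** Suppose that $t<M/2$. Then $\widehat x_1\ne0$, and $\widehat x$ vanishes at fewer than $(s-1)/4$ other indices of $T$. So $\widehat k-1\ge3s/8$ and $\widehat k+s\le5(\widehat k-1)$. As $\|e^1-x^*\|\le\sqrt2M$, the inequality $F(\widehat x)\le F(e^1)$ yields
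$$
\frac{\lambda(\widehat k+s)}{5m}\le R(\sqrt2M)+C\delta_{\widehat k+s}M\le C\,\frac{\widehat k+s}s\big(M^2K(M)+\delta_sM\big).
$$
This is impossible if $C_2$ is large.

**(iv)** Take $c_2=\min\{1/2,c_1/(2C_2)\}$. Then $M\ge1/m$ once $\delta_s\le c_2$, and $M^2K(M)+\delta_sM\le2c_2\Lambda_ss/m$. So every $\lambda$ is covered by (ii) or (iii). $\Box$

**Remark 3.1.** Since $\delta_m^2=\log(e+n/m)$, parts (i) and (iv) match whenever $\mathcal E_s^2\log(e+n/m)\le1$. By (4), noise before quantization *improves* the order of the error once $\varpi\gg\sqrt{\gamma\delta_s}\gg\delta_s$. The comparisons in [4] use $\gamma=0.05$ and $\varpi\ge0.1$, so they lie outside the slow regime. The translation $\eta=\gamma/2$ gives $K\ge1/2$, and hence the rate $\delta_s$ for every $\varpi\in[0,1]$. It leaves the Lipschitz constant of $\ell'$ unchanged.

We next consider values of $\lambda$ chosen without knowing $s$.

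**Corollary 3.1.** *Let $m\to\infty$ with $n\ge m^2$ and $s\log n=o(m)$. Let $x^*$ be $s$-sparse, $\varpi=0$, and $\lambda=B\log(e+n)$ with fixed $B\ge2C_1$. The following hold with probability tending to one.*

*(i) If $\gamma=0$ or $\eta=\gamma/2$, then $t\le C\sqrt{Bs\log n/m}\to0$.*

*(ii) If $\gamma>0$ is fixed and $\eta=0$, then $t\ge c\gamma/B$.*

**Proof:** In (i) we have $K\ge1/2$, so Theorem 3.1(i) applies.

For (ii), fix a small constant $\theta\le c_1/2$, and let $k$ be the largest integer with $\delta_k\le\gamma(\theta/B)^2$. Eventually $s\le k\le m\le\sqrt n$. Hence $\mathcal E_k=\sqrt{\gamma\delta_k}\asymp\gamma/B$ and
$$
\Lambda_k=\log(e+n/k)\sqrt{\gamma/\delta_k}\ge\lambda/(2\theta).
$$
Apply the second assertion of Theorem 3.1(ii) with $k$ in place of $s$. $\Box$

**Corollary 3.2.** *Let $\varpi=\eta=0<\gamma$ and $2\le S\le\sqrt n$. Suppose that $S^{1/8}\delta_S\delta_m^2\le c\gamma$ for a sufficiently small $c$.*

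*(i) For each deterministic $\lambda>0$, there are $s\in\{2,S\}$ and an $s$-sparse signal for which $t\ge cS^{1/16}\mathcal E_s$ with probability at least $1-Cn^{-c}$.*

*(ii) There is a $\lambda$ such that, for each $s\le S$ and each $s$-sparse signal, $t\le CS^{1/16}\mathcal E_s$ with probability at least $1-Cn^{-c}$.*

**Proof:** For $j\le S$ we have $\mathcal E_j=\sqrt{\gamma\delta_j}\asymp j^{1/4}\mathcal E_1$. The hypothesis also gives $S^{1/16}\mathcal E_S\le\sqrt c\,\gamma/\delta_m$. Put $k=\lceil S^{1/4}\rceil$.

**(i)** If $\lambda\le c_1\Lambda_k$, apply Theorem 3.1(ii) to $x^*=e^1$ with $k$ in place of $s$. This gives $t\ge c\mathcal E_k\ge cS^{1/16}\mathcal E_2$.

Otherwise take $x^*=x^{S,M}$ with $M=c_2(S/k)^{1/3}\mathcal E_k\asymp S^{1/16}\mathcal E_S$. Then
$$
M^2K(M)+\delta_SM\le2c_2(S/k)\delta_k\mathcal E_k\le\lambda S/(C_2m),
$$
and Theorem 3.1(iii) applies.

**(ii)** Take $\lambda=C_1\Lambda_k$. If $s\le k$, Theorem 3.1(i) with $k$ in place of $s$ gives $t\le C\mathcal E_k\le CS^{1/16}\mathcal E_s$.

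If $s>k$, then $\lambda\ge C_1\Lambda_s$. So either $t\le\mathcal E_s$, or
$$
c\min\{t,\gamma\}^3\le\gamma R(t)\le C(s/k)\mathcal E_k^3\le C(S^{1/16}\mathcal E_s)^3 .
$$
In the latter case, the smallness hypothesis forces $t<\gamma$, and the claim follows. $\Box$

## 4 Exact asymptotics in the slow regime

In this section $\varpi=\eta=0<\gamma$ and $m\to\infty$. The parameters $r,\sigma$ are fixed. The others, including $x^*$, may depend on $m$ unless stated otherwise.

### 4.1 Global minimizers

It is convenient to index the regularization parameter by an integer $k$:
$$
\tau_k=\Big(\frac{\sqrt2\,v\,\delta_k}{\kappa}\Big)^{1/2},\qquad \lambda_k=\frac{\kappa m\tau_k^3}{2k}=\frac{v^2\log(e+n/k)}{\kappa\tau_k}.
$$

**Theorem 4.1.** *Suppose that $k\to\infty$, $n/k\to\infty$, $\delta_k/\gamma\to0$, $s/k\to\varsigma\in[0,\infty)$ and $\lambda/\lambda_k\to1$. Put $B=\max\{1,\varsigma^{1/3}\}$. For every sequence of $s$-sparse signals, uniformly over the global minimizers of (2),*
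$$
1-o_P(1)\le\frac{t}{\tau_k}\le B+o_P(1),\qquad (1-\varsigma)_+-o_P(1)\le\frac{|{\rm supp}(\widehat x)\setminus T|}k\le1+o_P(1).
$$
*For some sequence of $s$-sparse signals, $t/\tau_k\to B$ in probability.*

**Proof:** Write $\tau=\tau_k$ and $\mu=\kappa\tau^2=\sqrt2v\delta_k$. Then $\tau/\gamma\to0$ and $m\tau\to\infty$. We work on $\Omega_{s'}$ with $s'=\max\{s,k\}$, whose probability tends to one. Put
$$
q=\frac t\tau,\quad u=\frac{\|\widehat x_{T^c}\|}\tau,\quad w=\frac{\|\widehat x_T-x^*\|}\tau,\quad p=\frac{|{\rm supp}(\widehat x)\setminus T|}k,\quad l=\frac{|T\setminus{\rm supp}(\widehat x)|}k .
$$
Then $q^2=u^2+w^2$ and $l\le\varsigma+o(1)$.

*Step 1: localization.* Use (7) with $s'$ in place of $s$, and divide by $\kappa\tau^3$. Lemma 2.1 and the arithmetic–geometric mean inequality give
$$
q^2\min\{q,\gamma/\tau\}+\widehat k/k\le C(1+\varsigma+q^2).
$$
Since $\gamma/\tau\to\infty$, both $q$ and $\widehat k/k$ are bounded.

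*Step 2: the limiting objective.* Uniformly for bounded $j/k$,
$$
N_j=\mu\big(\sqrt{j/k}+o_P(1)\big).\tag{8}
$$
By monotonicity, it suffices to check this when $j/k$ has a positive limit. A union bound gives $\|g_J\|\le\sqrt j+\sqrt{2j\log(en/j)+2j}$ for all $|J|=j$, outside probability $e^{-j}$. Conversely, fix $\theta\in(0,2)$. The number of $i\in T^c$ with $g_i^2\ge(2-\theta)\log(n/k)$ is binomial, and its mean divided by $k$ tends to infinity. Together with $\widehat v/v\to1$ in probability, these facts prove (8).

Let $\Theta(x)=(F(x)-F(x^*))/(m\kappa\tau^3)$. By (5), $\|\xi_T\|=O_P(\sqrt{s/m})=o_P(\mu)$ and $\langle\xi_T,x^*\rangle=0$. Lemma 2.1 and Proposition 2.1(ii) therefore give
$$
\Theta(x)=\frac{\|x-x^*\|^3}{3\tau^3}+\frac{\langle\xi_{T^c},x\rangle}{\mu\tau}+\frac{\|x\|_0-|T|}{2k}+o_P(1),\tag{9}
$$
uniformly over $x\in\mathcal S$ with $\|x-x^*\|=O(\tau)$ and $\|x\|_0=O(k)$. Set $\chi(z)=z^3/3-z^2/2$. By (8), the second term of (9) at $\widehat x$ is at least $-\sqrt p\,u-o_P(1)$. Hence
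$$
\Theta(\widehat x)\ge\chi(q)+\frac{w^2}2+\frac{(\sqrt p-u)^2}2-\frac l2-o_P(1).\tag{10}
$$

*Step 3: comparison vectors.* Let $x'$ be supported in $T$ and vanish at $l'k$ indices of $T$. Suppose that $\|x'\|=1+O(\tau^2)$ and $\|x'-x^*\|=w'\tau$ with $w'$ bounded. Put $u_0=\sqrt{(1-w'^2)_+}$ and $j=\lfloor u_0^2k\rfloor+1$. For some $\alpha=1+O(\tau^2)$, the vector $\alpha x'-u_0\tau\xi_{J_j}/N_j$ lies on $\mathcal S$. Evaluating (9) at this vector gives
$$
\Theta(\widehat x)\le H(w'^2)-\frac{l'}2+o_P(1),\qquad H(z):=\chi(\max\{1,\sqrt z\})+\frac z2 .\tag{11}
$$
The function $H$ is increasing and convex, with $H'(z)=\frac12\max\{1,\sqrt z\}$.

First take $x'=\widehat x_T$, and put $w_0=\max\{1,w\}$. We have $\chi(q)-\chi(w_0)\ge(q-w_0)^2/6$. For $w\le1$, this follows from $\chi(q)-\chi(1)=(q-1)^2(2q+1)/6$. For $w>1$, it follows from $q\ge w$, $\chi'(w)\ge0$ and $\chi''\ge1$ on $[1,\infty)$. Comparing (10) and (11) now gives
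$$
q=\max\{1,w\}+o_P(1),\quad p=(1-w^2)_++o_P(1),\quad \Theta(\widehat x)=H(w^2)-\frac l2+o_P(1).\tag{12}
$$

Next fix $\theta\in(0,1)$. Among the entries of $x^*$ missed by $\widehat x$, set to zero the $\lfloor\theta lk\rfloor$ of smallest modulus, and call the result $x'$. Then $w'^2\le\theta w^2$. By (11), (12) and convexity,
$$
(1-\theta)w^2H'(\theta w^2)\le H(w^2)-H(\theta w^2)\le(1-\theta)l/2+o_P(1).
$$
Letting $\theta\uparrow1$ after $m\to\infty$ gives $w^2\max\{1,w\}\le\varsigma+o_P(1)$. With (12), this proves both pairs of inequalities.

*Step 4: attainment.* Only $\varsigma>1$ needs an argument. Take $x^*=x^{s,B\tau}$. Since $t\to0$, the first entry is not missed. So $lkB^2/(s-1)\le w^2$, which gives $l\le Bw^2+o(1)$. By (10) and $w\le q$,
$$
\Theta(\widehat x)\ge q^3/3-Bq^2/2-o_P(1).
$$
On the other hand, (9) gives $\Theta(e^1)=-B^3/6+o_P(1)$. Thus $(q-B)^2(2q+B)\le o_P(1)$, and $q\to B$ in probability. $\Box$

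**Remark 4.1.** If $s=o(k)$, the model selects $(1+o_P(1))k$ false coordinates, however large the true entries are. Eliminating $\tau_k$ gives
$$
k=\frac{v^6\,m\log^3(e+n/k)}{2\kappa^2\lambda_k^4}.
$$
In this sense, choosing $\lambda$ amounts to choosing a sparsity level.

**Corollary 4.1.** *Suppose that $s\to\infty$, $n/s\to\infty$, $\delta_s/\gamma\to0$, $\tau_s\delta_m\to0$ and $\lambda/\lambda_s\to\alpha\in[0,\infty]$.*

*(i) If $0<\alpha<\infty$, then $t/\tau_s\le\max\{\alpha^{-1},\alpha^{1/3}\}+o_P(1)$ for every sequence of $s$-sparse signals, with equality for some sequence.*

*(ii) If $\alpha\in\{0,\infty\}$, then some sequence of $s$-sparse signals has $t\ge2\tau_s$ with probability tending to one.*

*Hence the optimal worst-case error is $(1+o(1))\tau_s$, and it is attained only for $\alpha=1$.*

**Proof:** For (i), apply Theorem 4.1 with $k=\lceil s/\alpha^4\rceil$. Then $\tau_k/\tau_s\to1/\alpha$ and $\lambda_k/\lambda_s\to\alpha$.

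For (ii), note that $\tau_s\asymp\mathcal E_s$ and $\lambda_s\asymp\Lambda_s$. If $\alpha=0$, apply Theorem 3.1(ii) with $s$ replaced by a large fixed multiple of $s$. If $\alpha=\infty$, apply Theorem 3.1(iii) with $M=4\tau_s$. $\Box$

### 4.2 Stationary points

By [4, Lemma 2.3], a point $x\in\mathcal S$ with support $J$ is stationary for (2) exactly when $(\nabla f(x))_J\in\mathbb Rx$. The proximal gradient method for (2) converges to such a point [4, Theorem 4.1]. The next result shows that the slow rate is not peculiar to global minimizers.

**Theorem 4.2.** *Fix $\gamma>0$. Let $2\le|T|\le k\le n$, $d_k=o(\sqrt m)$ and $\varrho_m\to0$. Uniformly over the stationary points $x$ with $\|x-x^*\|\le\varrho_m$ whose support $J$ contains $T$ and has size at most $k$,*
$$
x-x^*=-\frac{\xi_J}{\sqrt{\kappa\|\xi_J\|}}+o_P(\|x-x^*\|).
$$
*In particular, $\|x-x^*\|\ge(1-o_P(1))\sqrt{v/\kappa}\,(X/m)^{1/4}$, where $X$ is a chi-squared variable with $|T|-1$ degrees of freedom.*

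**Proof:** Write $h=x-x^*$, $t=\|h\|$ and $V(x)=(\nabla f(x)-\mathbb E\nabla f(x))/m$. Put $\omega=\sqrt{(d_k+\log m)/m}=o(m^{-1/4})$.

The function $\ell'$ is $\gamma^{-1}$-Lipschitz. So for a unit vector $z$, Lemma 2.2 applies with $\alpha=1$ to
$$
\psi_i(h)=\tfrac\gamma2\big(\ell'(y_i+\langle a_i,h\rangle)-\ell'(y_i)\big)\langle a_i,z\rangle .
$$
Take $u=4d_k+\log m$. Form a union bound over the supports of size $k$, over $z$ in a $1/2$-net of size at most $5^k$ on each support, and over the dyadic radii used in Proposition 2.1. Bounding $\xi$ and $\beta$ as in that proposition, we obtain with probability tending to one, uniformly in $x$,
$$
\|(V(x)-V(x^*))_J\|\le C\gamma^{-1}\omega\bar t,\qquad \|\xi_J\|+|\beta|\le C\omega .
$$

Let $P=I-xx^{\mathbb T}$. By Lemma 2.1, the tangential part of $\mathbb E\nabla f(x)/m$ is $R'(t)Ph/t$, read as $0$ if $t=0$. In particular, $\mathbb E\nabla f(x)$ is supported in $J$. Stationarity and (5) give
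$$
0=R'(t)Ph/t+P(\xi_J+\beta x^*)+O(\omega\bar t).
$$
Here $Ph=h-t^2x/2$, $Px^*=-Ph$ and $P\xi_J=\xi_J-\langle\xi_J,h\rangle x$. Therefore
$$
\kappa th+\xi_J=o(t^2)+O(\omega\bar t)=o(t^2+m^{-1/2}).
$$
By (5), $\|\xi_J\|\ge\|\xi_T\|=\widehat v\sqrt{X/m}$. So the right side is $o_P(t^2+\|\xi_J\|)$. Taking norms gives $\kappa t^2=(1+o_P(1))\|\xi_J\|$, and both claims follow. $\Box$

## 5 Adaptivity of the surrogates (3)

An exact surrogate has the same minimizers as (2), and hence the same errors. We now show that a moderate $\rho$ avoids the loss in Corollary 3.2. The idea of absorbing the concavity of the penalty into the curvature of the loss is taken from [15]. Write $b_\phi=\phi'_-(1)\ge1$.

**Theorem 5.1.** *There are $c_3,C_3>0$ with the following property. Suppose that $\delta_1\le1$ and*
$$
0<\rho\le c_3/\mathcal E_1,\qquad \lambda\rho=C_3b_\phi\sqrt{m\log(e+n)}.
$$
*Then for each $s$ and each $s$-sparse $x^*$, with probability at least $1-Cn^{-2}\log(2mn)$, every global minimizer $x$ of (3) satisfies*
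$$
\|x-x^*\|\le Cb_\phi\sqrt{\frac{\log(e+n)}{\log(e+n/s)}}\;\mathcal E_s .
$$

**Proof:** Write $h=x-x^*$ and $t=\|h\|$. Let $\epsilon_1,\dots,\epsilon_m$ be independent symmetric signs, so that the vectors $\epsilon_ia_i$ are standard normal. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] give, for $p=2\log(e+n)$ and $\varrho>0$,
$$
\Big(\mathbb E\sup_{x\in\mathcal S,\ \|h\|_1\le\varrho}|\Delta(x)-R(t)|^p\Big)^{1/p}\le\frac{4\varrho}m\Big(\mathbb E\Big\|\sum_i\epsilon_ia_i\Big\|_\infty^p\Big)^{1/p}\le C\delta_1\varrho .
$$
Apply Markov's inequality at the dyadic values of $\varrho$ in $[m^{-1/2},4\sqrt n]$. With the stated probability,
$$
|\Delta(x)-R(t)|\le C_3\delta_1\|h\|_1\quad\text{for all }x\in\mathcal S\text{ with }t\ge m^{-1/2}.\tag{13}
$$

On $[0,\infty)$, the function $p_\phi$ is concave, nondecreasing and $1$-Lipschitz, with $p_\phi(0)=0$. The tangent inequality $\phi(w)\ge1-b_\phi(1-w)$ gives $p_\phi(b_\phi)=1$. Therefore
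$$
p_\phi(z)\ge\min\{z/b_\phi,1\}\ge z/b_\phi-(z/b_\phi)^2 .
$$

Let $x$ minimize (3). We may assume $t\ge\mathcal E_1$. Compare $x$ with $x^*$, using the Lipschitz bound on $T$ and the last inequality on $T^c$. With (13) and $\lambda\rho/m=C_3b_\phi\delta_1$, this gives
$$
R(t)\le C_3\delta_1\big(\|h\|_1+b_\phi\|h_T\|_1-\|h_{T^c}\|_1+\rho t^2\big)\le2C_3b_\phi\sqrt s\,\delta_1t+C_3\delta_1\rho t^2 .
$$
Since $\delta_1\rho\le c_3K(\mathcal E_1)\le c_3K(t)$, the last term is at most $R(t)/2$ for small $c_3$. Hence $tK(t)\le U\delta_s$, where $U=Cb_\phi\sqrt s\,\delta_1/\delta_s\ge1$. As $K$ is nondecreasing, $t\le U\mathcal E_s$, which is the claim. $\Box$

## 6 Conclusion

When the only noise consists of random sign flips, rounding the ramp at the origin makes the expected loss cubic near the signal, while the flips keep its fluctuation linear. We showed that this leads to a fourth-root error with an explicit constant and ties the regularization parameter to the sparsity. A surrogate with moderate $\rho$ restores adaptivity. A translation of the loss by $\gamma/2$ also restores the square-root rate.

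The results concern a fixed signal, isotropic Gaussian measurements and fixed $(r,\sigma)$. The upper bounds in Sections 3 and 5 are for global minimizers, and Corollary 3.2 does not exclude adaptation by a data-driven $\lambda$. Correlated measurements remain to be studied.
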